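# Slow References Can Destabilize Almost Every Exact Model in DNN-Based Adaptive RISE Control with a Small Signum Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recent controller for dual-arm unmanned aerial manipulators combines RISE (robust integral of the sign of the error) feedback with a DNN (deep neural network) whose layers are all updated online. Its tracking guarantee needs a signum gain that dominates the network itself. This paper asks whether learning can replace that gain in a favorable setting: no disturbance, friction represented exactly by the network, high feedback gain, and slow periodic references. Consider a sigmoid or tanh network of any depth, with at least three neurons per hidden layer. For every diagonal adaptation gain and almost every ideal weight vector, each periodic velocity profile has an arbitrarily small uniform perturbation along which, at a slow pace, the update law repels the weights. Errors in an open cone that exceed a constant multiple of the signum gain grow to a size independent of that gain. The cause is a nonzero curl of the regressor. Restoring one omitted term gives local asymptotic tracking of the same reference for every sufficiently small signum gain, including zero. Finally, an example at every depth shows that the original law can turn an accurate model into an almost useless one and lose tracking permanently.

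## I. Introduction

Moving arms, friction and external forces make the dynamics of an aerial manipulator uncertain. RISE feedback rejects smooth uncertainty asymptotically with a continuous input [2]. Its convergence is now known to be exponential, with state feedback [3] and with output feedback [4]. The price is a signum gain larger than the rate of change of the uncertainty, and learned feedforward terms are added to reduce this burden.

Patre *et al.* [5] combine RISE with a network that has one hidden layer. Wang *et al.* [1] extend their update law to every layer of a DNN and apply it to a dual-arm aerial manipulator. In both works, the signum gain must dominate the modeling error of every admissible weight vector. The guarantees therefore leave open whether the law learns, or even whether it preserves a good model. Convergence results for other adaptive DNNs [6]–[8] do not settle this, because they use the true Jacobian of the network. The law of [1], [5] omits part of the corresponding derivative.

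Adaptive laws are known to fail when fast signals meet phase lag [9]. Closer to the present work, Sethares [10] destabilizes least-mean-squares variants with nonlinearly transformed regressors, and Tsitsiklis and Van Roy [11] make temporal-difference learning diverge by changing the sampling distribution. The idea of selecting inputs that give the averaged dynamics an unstable eigenvalue comes from these works, and the averaging technique is classical [12]. The difficulty here is that the regressor is dictated by a given deep network, while its input is confined to an arbitrarily small neighborhood of a given profile.

All results below assume exactly representable friction, no disturbance, high feedback gain and slow periodic references. The contributions are as follows.

1. **Instability for almost every model.** With at least three neurons per hidden layer, almost every exact model is repelling under a suitable reference, outside a neighborhood whose radius is proportional to the signum gain (Theorem 1). This holds for every depth and every diagonal adaptation gain. The proof rests on a three-point determinant whose sign is controlled by the curl of the regressor. A corrected law converges locally on the same reference.
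2. **A sharp limit on the gain.** A signum gain above the initial modeling error suffices for tracking (Proposition 1). No fixed fraction of that error suffices in general, even when it is small (Theorem 2). In the example, adaptation removes almost all of the benefit of the initial model.

Section II gives the model. Section III derives the error dynamics and constructs the reference. Section IV contains the stability analysis, Section V the example, and Section VI the conclusions.

## II. Modeling

### A. Dynamic model

After feedforward compensation, the translational model of [1] is

$$m\ddot p+f(\dot p)+F=U,\tag{1}$$

where $p\in\mathbb R^3$ is the position, $f$ the friction, $F$ the lumped disturbance and $U$ the input. The desired velocity is

$$\dot p_d(t)=v_d(t)=\bar v(\omega t).$$

Here $\bar v$ is a smooth 1-periodic function, called the *profile*, and $\omega>0$ is small. The vehicle starts with $p(0)=p_d(0)$ and $\dot p(0)=\dot p_d(0)$.

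### B. DNN approximation

Let $\sigma$ be the logistic sigmoid or tanh. A network with $L\ge1$ hidden layers is defined by

$$h_0=v,\qquad h_i=\sigma(W_{i-1}h_{i-1}+b_i),\qquad \Phi(\theta,v)=W_Lh_L+b_{L+1}.$$

The output bias does not affect any derivative of $\Phi$, so it is held at its ideal value. The vector $\theta$ collects all other weights and biases.

**Assumption 1.** $F=0$ and $f=\Phi(\theta^*,\cdot)$ for some $\theta^*$.

Each entry $\theta_j$ multiplies a *source* $s_j(\theta,v)$, which is an input, a neuron output or the constant 1. The product enters a preactivation or an output. Let $\rho_j(\theta,v)\in\mathbb R^3$ be the sensitivity of $\Phi$ to that quantity, so that $\partial\Phi/\partial\theta_j=\rho_js_j$.

The modeling error along the profile is measured by the *residual*

$$\mathcal R(\theta)=\max_\tau\Big\|\frac{d}{d\tau}\big[\Phi(\theta,\bar v(\tau))-f(\bar v(\tau))\big]\Big\|_\infty .$$

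The residual without a network is $\kappa_0=\mathcal R(0)$.

## III. DNN-Based Adaptive RISE Feedback Control

### A. Controller and update laws

Define

$$e_1=p-p_d,\qquad e_2=\dot e_1+k_1e_1,\qquad r=\dot e_2+k_2e_2,$$

and let $z=(e_1,e_2,r)$ and $\tilde\theta=\hat\theta-\theta^*$. The controller of [1] is

$$U=\mu+\Phi(\hat\theta,v_d)+m\dot v_d,\qquad \dot\mu=-Kr-\beta\varsigma,\qquad \mu(0)=0.\tag{2}$$

The matrix $K$ is positive diagonal, $\beta\ge0$, and $\varsigma=\operatorname{sgn}(e_2)$ in the Filippov sense. Write $\kappa=\beta/\omega$ for the normalized signum gain.

For $v,a\in\mathbb R^3$, define two matrices by their columns:

$$[A(\theta,v,a)]_j=\rho_j\,(D_vs_j)a,\qquad [B(\theta,v,a)]_j=D_v(\rho_js_j)\,a.\tag{3}$$

Consider the update laws

$$\dot{\hat\theta}=\operatorname{proj}\big(-\Gamma R(\hat\theta,v_d,\dot v_d)^\top e_2\big),\qquad R\in\{A,B\},\tag{4}$$

with $\Gamma$ positive diagonal.

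Read entry by entry, the law of [1] is (4) with $R=A$. Its factors to the left of $e_2^\top$ form the derivative of the source, and those to the right form the sensitivity. The corrected law $R=B$ restores the term $s_j(D_v\rho_j)a$. It uses the true gradient of $(D_v\Phi)a$, as in Sobolev training [13], and needs no additional measurement.

The projection is the usual one, with the same rule in every layer. It is inactive while the layer has Frobenius norm at most $\bar w$. Otherwise it subtracts a multiple of the layer's weights, scaled by its adaptation gain, and keeps $\hat\theta$ in a compact set. Every layer of $\theta^*$ is assumed to have norm below $\bar w$.

Below, $C$ and $O(\cdot)$ denote bounds independent of $t$, $\omega$ and $\beta$, unless stated otherwise. Differential relations hold almost everywhere. In particular, $\|\dot{\hat\theta}\|\le C\omega\|e_2\|$.

### B. Dynamics of the filtered tracking error

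Set $N=[D_v\Phi(\hat\theta,v_d)-Df(v_d)]\dot v_d$. Equations (1) and (2) give

$$m\dot r=-Kr-\beta\varsigma+N+\tilde N,$$

where

$$\tilde N=mk_1\ddot e_1+mk_2\dot e_2-Df(\dot p)\ddot e_1-[Df(\dot p)-Df(v_d)]\dot v_d+D_\theta\Phi\,\dot{\hat\theta}.$$

The signals $\dot e_1,\ddot e_1,\dot e_2$ are linear in $z$, and $f$ has bounded first and second derivatives. Hence $\|\tilde N\|\le(\varrho+C\omega)\|z\|$, where $\varrho$ depends only on $m,k_1,k_2$ and $\sup\|Df\|$.

**Assumption 2.** $\lambda_0:=\min\{k_1,k_2\}-\frac12>0$, and each diagonal entry of $K$ is at least $\lambda_0+(\varrho+1)^2/\lambda_0$.

Following the standard RISE analysis [2], [3], introduce

$$V_0=\tfrac12\|e_1\|^2+\tfrac12\|e_2\|^2+\tfrac m2\|r\|^2,\qquad V_1=V_0+\beta\|e_2\|_1-e_2^\top N .$$

**Lemma 1.** *Under Assumptions 1 and 2, with $\lambda=\lambda_0/4$ and $\omega$ small,*

$$\dot V_0\le-\lambda\|z\|^2+C_0(\omega^2\|\tilde\theta\|^2+\beta^2),\tag{5}$$

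$$\dot V_1\le-\lambda\|z\|^2+k_2e_2^\top N-(k_2\beta-C\omega^2\|\tilde\theta\|)\|e_2\|_1.\tag{6}$$

*Moreover, for fixed $\kappa$ there is a time $t_0$ such that*

$$\hat\theta(t)-\hat\theta(0)=O(\omega)\quad(t\le t_0),\qquad z=O(\omega),\ \ V_1=O(\omega^2)\quad(t\ge t_0).\tag{7}$$

*Proof.* Young's inequality and Assumption 2 give

$$\dot V_0\le-2\lambda\|z\|^2+r^\top(N-\beta\varsigma).$$

Since $\|N\|\le C\omega\|\tilde\theta\|$, inequality (5) follows. For (6), use

$$\tfrac d{dt}\|e_2\|_1=\varsigma^\top\dot e_2,\qquad r-\dot e_2=k_2e_2,\qquad \|\dot N\|\le C\omega^2(\|\tilde\theta\|+\|z\|).$$

For fixed $\kappa$, (5) yields $\|z(t)\|\le C(e^{-\lambda_1t}+\omega)$ with some $\lambda_1>0$. Taking $t_0=\lambda_1^{-1}\log(1/\omega)$ proves (7). ∎

Two further facts will be used. First, $z(0)=O(\|\tilde\theta(0)\|)$. Second, the signal

$$\nu=m\ddot e_1+Ke_2+f(\dot p)-f(v_d)$$

satisfies $\|\nu\|\le C\|z\|$ and

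$$\dot\nu=-k_2Ke_2-\beta\varsigma+N+O(\omega\|e_2\|).\tag{8}$$

### C. Averaged weight dynamics

Let $R_*(\tau)$ and $B_*(\tau)$ denote $R$ and $B$ evaluated at $(\theta^*,\bar v(\tau),\bar v'(\tau))$. Define

$$G_R=\Gamma\int_0^1R_*^\top(k_2K)^{-1}B_*\,d\tau,\qquad S^2=\|z\|^2+\omega^2\|\tilde\theta\|^2 .$$

**Lemma 2.** *There is a signal $\eta$ with $\|\eta-\tilde\theta\|\le C\omega(\|z\|+\|\tilde\theta\|)$ and the following property. Fix a symmetric matrix $H$. While $\|\tilde\theta\|\le\delta\le1$ and the projection is inactive,*

$$\Big|\frac d{dt}\eta^\top H\eta+2\omega^2\tilde\theta^\top HG_R\tilde\theta\Big|\le C(\omega+\delta)S^2+C\beta S,\tag{9}$$

*where $C$ is also independent of $\delta$.*

*Proof.* Put $Q=\Gamma R_*^\top(k_2K)^{-1}$. Let $\Xi$ be a primitive of $QB_*-G_R$, which is periodic. Evaluate these functions at $\tau=\omega t$. Taylor's formula gives

$$\dot{\tilde\theta}=-\omega Qk_2Ke_2+O(\omega\|\tilde\theta\|\|z\|),\qquad N=\omega B_*\tilde\theta+O(\omega\|\tilde\theta\|^2).$$

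Eliminating $k_2Ke_2$ by (8) yields

$$\dot{\tilde\theta}=\omega Q\dot\nu-\omega^2QB_*\tilde\theta+O\big(\omega[(\omega+\delta)S+\beta]\big).$$

Define $\eta=\tilde\theta-\omega Q\nu+\omega\Xi\tilde\theta$. The terms $\omega^2Q'\nu$ and $\omega\Xi\dot{\tilde\theta}$ are $O(\omega^2S)$, so

$$\dot\eta=-\omega^2G_R\tilde\theta+O\big(\omega[(\omega+\delta)S+\beta]\big).$$

Since $\omega\|\eta\|\le CS$ and $\|\eta-\tilde\theta\|\le CS$, this implies (9). ∎

### D. Construction of the reference

Let $u_1,u_2$ be the first two coordinate vectors. Write $A_i=A(\theta,v,u_i)$, $B_i=B(\theta,v,u_i)$ and $\partial_i=\partial/\partial v_i$. By (3), $B$ is a derivative with respect to $v$, so $\partial_2B_1=\partial_1B_2$. The corresponding curl of $A$,

$$Z=\partial_2A_1-\partial_1A_2,$$

need not vanish. The next lemma turns this difference into a negative determinant.

**Lemma 3.** *Let every hidden layer have at least three neurons, and fix $\Gamma$. For $\theta$ outside a closed null set, every open ball $\mathcal U\subset\mathbb R^3$ admits three pairs $q_i=(v^i,a^i)$ with $v^i\in\mathcal U$ and*

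$$\det\big[B(\theta,q_i)\,\Gamma A(\theta,q_j)^\top\big]_{i,j=1}^3<0.\tag{10}$$

*Proof.* Consider the $9\times9$ determinant

$$\Delta(\theta,v)=\det\left(\begin{bmatrix}B_1\\B_2\\\partial_1B_2\end{bmatrix}\Gamma\begin{bmatrix}A_1\\A_2\\Z\end{bmatrix}^\top\right).$$

*Step 1: $\Delta(\theta,v)\ne0$ with $v\in\mathcal U$ implies (10).* For $\ell\in\mathbb R$ and small $d>0$, take

$$q_1=(v+d\ell u_2,\,u_1),\qquad q_2=(v+d(1-\ell)u_1,\,u_2),\qquad q_3=(v,\,u_1+u_2).$$

Linearity in $a$ gives

$$B(q_1)+B(q_2)-B(q_3)=d\,\partial_1B_2+O(d^2),$$

$$A(q_1)+A(q_2)-A(q_3)=d\,(\partial_1A_2+\ell Z)+O(d^2).$$

Apply this block operation to the rows and to the columns in (10). It preserves the determinant, which therefore equals $d^6(\pi(\ell)+O(d))$. Here $\pi$ is a cubic polynomial with leading coefficient $\Delta(\theta,v)$. Choose $\ell$ with $\pi(\ell)<0$, and then choose $d$ small.

*Step 2: $\Delta(\cdot,0)$ is not identically zero.* Form three chains. Chain $l$ consists of neuron $l$ of each hidden layer and ends in output $l$. Chains 1 and 3 are fed by $v_1$, and chain 2 by $v_2$. All weights along the chains equal 1, and all other weights vanish. The first-layer biases equal 1. The later biases are chosen so that the later preactivations vanish at $v=0$.

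A parameter entering chain $l$ affects only output $l$, and parameters entering other neurons have zero sensitivity. After a permutation, the matrix defining $\Delta$ thus splits into three $3\times3$ blocks.

Consider a chain fed by $v_1$; the other case is symmetric. Its sensitivities are scalar functions $\rho(v_1)$. Constant sources and the source $v_3$ contribute nothing to $A_1,A_2,Z$. The remaining sources contribute as follows.

| Source | $B_1$ | $B_2$ | $\partial_1B_2$ | $A_1$ | $A_2$ | $Z$ |
|---|---|---|---|---|---|---|
| $s(v_1)$ | $(\rho s)'$ | $0$ | $0$ | $\rho s'$ | $0$ | $0$ |
| $s(v_2)$ | $\rho's$ | $\rho s'$ | $\rho's'$ | $0$ | $\rho s'$ | $-\rho's'$ |

The block is therefore block triangular, with determinant

$$-\Big(\sum_{s(v_1)}\Gamma_{jj}(\rho s)'\rho s'\Big)\det\Big(\sum_{s(v_2)}\Gamma_{jj}(s')^2\begin{bmatrix}\rho\\\rho'\end{bmatrix}\begin{bmatrix}\rho\\\rho'\end{bmatrix}^\top\Big).$$

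At $v=0$, the first sum has $\rho's=0$ in every term. Indeed, $s=0$ in the first layer, and $\rho'=0$ in later layers because $\sigma''(0)=0$. This sum is thus $\sum\Gamma_{jj}(\rho s')^2>0$.

The second factor is a Gram determinant. The output weight from chain 2 supplies the vector $(\rho,\rho')=(1,0)$, with $s'\neq0$. The first-layer weight from $v_2$ supplies a vector with $\rho'=\sigma''(1)\sigma'(0)^{L-1}\ne0$. These vectors are independent, so this factor is also positive.

*Step 3.* The function $\Delta$ is real analytic, so $\{\theta:\Delta(\theta,0)=0\}$ is a closed null set. For any other $\theta$, the function $\Delta(\theta,\cdot)$ is nonzero somewhere in each ball. Step 1 then applies. ∎

**Lemma 4.** *Under the hypotheses of Lemma 3, the following holds for $\theta^*$ outside a closed null set. For every profile $v^0$ and every $\epsilon>0$, there is a profile $\bar v$ with $\max\|\bar v-v^0\|<\epsilon$ such that $G_A$ has an eigenvalue with negative real part and $\Gamma^{-1}G_B$ is positive definite.*

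*Proof.* Let $\mathcal U$ be the ball of radius $\epsilon/4$ about $v^0(0)$, and take $q_1,q_2,q_3$ from Lemma 3. The nonzero eigenvalues of

$$\Gamma\sum_{i=1}^3A(q_i)^\top(k_2K)^{-1}B(q_i)$$

are those of the matrix in (10), multiplied on the left by a positive diagonal matrix. That product has negative determinant, and hence a negative real eigenvalue.

Next, further pairs are chosen to excite $B$. Consider layered tanh networks with nonzero weights in which no two neurons of a layer have equal or opposite incoming weights and bias. By [14], such a network is determined among these networks by its input–output map, up to permutations and sign changes of neurons. The logistic case follows by a linear change of parameters.

Temporarily include the output bias among the parameters. Let $n$ be the largest rank of the differential of $\theta\mapsto(\Phi(\theta,v^j))_j$, over all $\theta$ and all finite sets of inputs. By analyticity, one set of inputs attains rank $n$ outside a closed null set. Near a point of rank $n$, the fibers of this map are manifolds of codimension $n$. Maximality of $n$ makes the whole function $\Phi(\theta,\cdot)$ constant along them. Identifiability then forces $n$ to equal the number of parameters.

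Take $\theta^*$ of full rank, and suppose $B(\theta^*,v,a)\vartheta=0$ for all $v\in\mathcal U$ and all $a$. By analyticity, $D_\theta\Phi\,\vartheta$ is constant in $v$. It can be cancelled by varying the output bias, so $\vartheta=0$. Consequently there are pairs $q_4,\dots,q_M$, with velocities in $\mathcal U$, such that $\bigcap_i\ker B(q_i)=\{0\}$. Give these pairs small weights $\alpha_i>0$, and set $\alpha_1=\alpha_2=\alpha_3=1$. The matrices

$$\mathcal M_R=\Gamma\sum_{i=1}^M\alpha_iR(q_i)^\top(k_2K)^{-1}B(q_i)$$

then have the two required properties.

It remains to realize these matrices by a profile. Modify $v^0$ near $\tau=0$, by less than $\epsilon/2$, so that it rests at $v^i$ on disjoint intervals $I_i$. Choose smooth $\chi_i$ supported in $I_i$ with $\int\chi_i^2=\alpha_i$, and add the periodic extension of

$$J^{-1/2}\sum_i\chi_i(\tau)\sin(2\pi J\tau)\,a^i .$$

The integrand of $G_R$ is quadratic in $\bar v'$. Hence $G_R/(2\pi^2J)\to\mathcal M_R$ as the integer $J$ tends to infinity. The added term tends to zero uniformly, so a large $J$ proves the lemma. ∎

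## IV. Stability Analysis

**Theorem 1.** *Let every hidden layer have at least three neurons, and fix a positive diagonal $\Gamma$. Let $\theta^*$ lie outside a closed null set that depends on $\Gamma$, and let Assumptions 1 and 2 hold.*

*For every profile $v^0$ and every $\epsilon>0$, there are a profile $\bar v$ with $\max\|\bar v-v^0\|<\epsilon$, a nonempty open cone $\mathcal K$, and constants $\delta,\omega_0,C_*>0$ such that*

$$\|\tilde\theta\|/C_*\le\mathcal R(\hat\theta)\le C_*\|\tilde\theta\|\qquad\text{for }\|\tilde\theta\|\le\delta,\tag{11}$$

*and the following statements hold for all $0<\omega\le\omega_0$ and $\kappa\ge0$.*

*(a) Under the original law $R=A$, every solution with*

$$\tilde\theta(0)\in\mathcal K,\qquad C_*\kappa<\|\tilde\theta(0)\|<\delta$$

*reaches $\|\tilde\theta\|=\delta$ in finite time. The cone contains vectors whose bias components are all zero.*

*(b) Under the corrected law $R=B$, if $\|\tilde\theta(0)\|\le\delta/C_*$ and $\kappa\le\delta/C_*$, then every solution remains in $\|\tilde\theta\|<\delta$ and satisfies*

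$$z(t)\to0,\qquad\limsup_{t\to\infty}\|\tilde\theta(t)\|\le C_*\kappa .$$

*For $\kappa=0$, both $z$ and $\tilde\theta$ converge to zero exponentially.*

*Proof.* Take $\bar v$ from Lemma 4, and take $\delta$ small enough that the projection is inactive for $\|\tilde\theta\|\le\delta$. Positive definiteness of $\Gamma^{-1}G_B$ makes $\max_\tau\|B_*\tilde\theta\|_\infty$ a norm. Taylor's formula then gives (11) for small $\delta$.

(a) Choose $\mu_0>0$ such that $T=-G_A-\mu_0I$ has no eigenvalue on the imaginary axis and has a nontrivial unstable subspace $E$. Solve Lyapunov equations on the stable and unstable subspaces, and rescale. This gives a symmetric $H$, positive definite on $E$, with $HT+T^\top H\succeq2I$. Thus

$$-2\tilde\theta^\top HG_A\tilde\theta\ge2\mu_0\tilde\theta^\top H\tilde\theta+2\|\tilde\theta\|^2.\tag{12}$$

Choose $\epsilon_1>0$ so that

$$\mathcal K=\{\vartheta:\vartheta^\top H\vartheta>2\epsilon_1\|\vartheta\|^2\}$$

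contains $E\setminus\{0\}$. The subspace $E$ lies in the range of $G_A$. Its bias components vanish, because the bias columns of $A$ are zero.

Define $\mathcal C=\eta^\top H\eta-cV_0$. Fix $0<c\le1/C_0$ so small that $cV_0(0)\le\frac12\epsilon_1\|\tilde\theta(0)\|^2$ for every initial estimate with $\|\tilde\theta(0)\|\le1$. For small $\omega$, this gives

$$\mathcal C(0)\ge\epsilon_1\|\tilde\theta(0)\|^2\qquad\text{when }\tilde\theta(0)\in\mathcal K .$$

Lemma 2 also implies $\omega^2|\eta^\top H\eta-\tilde\theta^\top H\tilde\theta|\le C\omega S^2$. Combining this with (5), (9) and (12) yields

$$\dot{\mathcal C}\ge2\mu_0\omega^2\mathcal C+\big(\min\{1,c\lambda\}-C(\omega+\delta)\big)S^2-C\beta S-\beta^2 .$$

For small $\omega_0$ and $\delta$, Young's inequality gives

$$\dot{\mathcal C}\ge\omega^2(2\mu_0\mathcal C-C_1\kappa^2).$$

If $C_*^2\ge C_1/(2\mu_0\epsilon_1)$, the right side is initially positive. Then $\mathcal C$ grows exponentially for as long as $\|\tilde\theta\|\le\delta$. On that ball, however,

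$$\mathcal C\le C(\delta^2+\omega^2\|z\|^2)-cV_0\le C\delta^2$$

for small $\omega$. The solution must therefore reach the boundary.

(b) Choose $H$ as a positive multiple of $\Gamma^{-1}$ with $HG_B\succeq I$. Let $\mathcal V=\eta^\top H\eta+cV_0$, where $0<c\le1/C_0$. For small $\omega$, this function is comparable to $\|\tilde\theta\|^2+\|z\|^2$. After reducing $\omega_0$ and $\delta$, (5) and (9) give

$$\dot{\mathcal V}\le-c_1S^2+C\beta^2\le-\omega^2(c_2\mathcal V-C\kappa^2)$$

with $c_1,c_2>0$. Hence

$$\|\tilde\theta(t)\|^2+\|z(t)\|^2\le C\big(e^{-c_2\omega^2t}\|\tilde\theta(0)\|^2+\kappa^2\big).$$

For large $C_*$, this proves every claim except $z\to0$ when $\kappa>0$.

In that case, $\|\tilde\theta\|\le C\kappa$ eventually holds. The corrected law satisfies

$$\frac d{dt}\,\frac{k_2}2\tilde\theta^\top\Gamma^{-1}\tilde\theta=-k_2e_2^\top N+O(\omega\|\tilde\theta\|^2\|e_2\|).$$

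Adding (6) gives, for all large times,

$$\frac d{dt}\Big(V_1+\frac{k_2}2\tilde\theta^\top\Gamma^{-1}\tilde\theta\Big)\le-\lambda\|z\|^2-\beta\big(k_2-C(\omega+\kappa)\big)\|e_2\|_1 .$$

The last term is nonpositive if $\omega_0$ and $\delta/C_*$ are small. The differentiated function is bounded, so $z\in L^2$. Since $\dot z$ is bounded, $z\to0$. ∎

The next result shows that the order $\kappa$ of the inner radius in part (a) cannot be reduced.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let every layer of $\hat\theta(0)$ have norm below $\bar w$. Fix a profile and $\kappa>\mathcal R(\hat\theta(0))$. For all sufficiently small $\omega$, every solution under either law satisfies $z\to0$ and $\sup_t\|\hat\theta(t)-\hat\theta(0)\|=O(\omega)$.*

*Proof.* Write $\kappa-\mathcal R(\hat\theta(0))=2\epsilon$. By (7), the weights move by $O(\omega)$ before $t_0$. Afterwards, while $\mathcal R(\hat\theta)\le\kappa-\epsilon$, inequality (6) gives

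$$\dot V_1\le-\lambda\|z\|^2-\tfrac12k_2\epsilon\omega\|e_2\|_1 .$$

Since $V_1=O(\omega^2)$, the integral of $\|e_2\|_1$ over this period is $O(\omega)$. The weights thus move by only $O(\omega^2)$ more, and the bound on the residual persists. Finally, $z\in L^2$ and $\dot z$ is bounded, so $z\to0$. ∎

Theorem 1 is consistent with [1]. The gain required there exceeds the residual of every admissible estimate, so it lies in the range of Proposition 1.

## V. An Example of Permanent Unlearning

Theorem 1 does not say what happens after the weights leave the ball, and its constants may be poor. The following example shows a permanent and almost total loss of the model.

**Theorem 2.** *Let $\Gamma=\gamma I$ with $\gamma>0$. For every depth and all positive widths, there is a $\theta^*$ with the following property under Assumptions 1 and 2.*

*Let $0<\alpha<1$ and $\epsilon>0$, and let $\bar w$ be sufficiently large. There are a sinusoidal profile and an initial estimate with*

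$$\mathcal R(\hat\theta(0))<(\alpha+\epsilon)\kappa_0$$

*such that, for $\kappa=\alpha\kappa_0$ and all sufficiently small $\omega$, the closed loop with $R=A$ has a solution satisfying*

$$\liminf_{t\to\infty}\mathcal R(\hat\theta(t))>(1-\epsilon)\kappa_0,\qquad e_1(t)\not\to0 .$$

*Proof.* One may assume $\alpha+\epsilon<1-\epsilon$.

*Step 1: reduction to one weight.* Use a single chain from $v_1$ to the first output. All its weights equal $w>0$, and every other parameter is zero. Its slope is

$$g(w,v_1)=w^{L+1}\prod_{i=1}^L\sigma'(\xi_i),\qquad \xi_1=wv_1,\quad \xi_{i+1}=w\sigma(\xi_i).$$

At $v_1=1$, each $\xi_i$ is positive and increasing in $w$. Also, $\sigma''(\xi)/\sigma'(\xi)\le-\tanh(\xi/2)$ for $\xi>0$. It follows that $g(w,1)$ decreases strictly to zero for $w\ge w_*:=2(L+1)$.

Let $\theta^*$ correspond to $w_*$, and put

$$g_*=g(w_*,1),\qquad q(w)=1-g(w,1)/g_* .$$

Choose $w_*<w_-<w_0<w_1<\bar w$ such that

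$$\alpha<q(w_-),\qquad q(w_0)<\alpha+\epsilon,\qquad q(w_1)>1-\epsilon .$$

Start at $w_0$, and use the profile $\bar v=(1+d\sin2\pi\tau)u_1$.

Consider a solution whose second and third error components vanish, and treat $e_2$ and $N$ as scalars. By (3), only the chain weights are updated, and they all receive the same update. The projection preserves this structure. For $w\le\bar w$,

$$\dot w=-\gamma\,\frac{g(w,v_{d,1})}{w}\,a\,e_2,\qquad a=a_0\cos(2\pi\omega t),\quad a_0=2\pi d\omega .$$

Uniformly over the admissible values $w\ge w_*$,

$$N=-(q(w)g_*+O(d))a,\qquad \beta=(\alpha g_*+O(d))a_0,\qquad \mathcal R/\kappa_0=q(w)+O(d).\tag{13}$$

*Step 2: the weight cannot return.* Define a strictly increasing function on $[w_*,\bar w]$ by

$$\psi'(w)=\frac{k_2wq(w)g_*}{\gamma g(w,1)} .$$

Then $\frac d{dt}\psi(w)=k_2e_2N+O(da_0|e_2|)$. Choose $d$ small, and then $\omega$ small. Subtracting this identity from (6) gives

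$$\frac d{dt}(V_1-\psi)\le-\tfrac12k_2\beta|e_2| .$$

By (7), on any interval $[t_1,t_2]\subset[t_0,\infty)$ during which $w\in[w_*,\bar w]$,

$$\psi(w(t_2))-\psi(w(t_1))\ge\tfrac12k_2\beta\int_{t_1}^{t_2}|e_2|\,dt-C\omega^2.\tag{14}$$

Also $w=w_0+O(\omega)$ up to time $t_0$. A downward crossing of $[w_-,(w_-+w_0)/2]$ would make the left side of (14) a fixed negative number, which is impossible for small $\omega$. Hence $w>w_-$ at all times.

*Step 3: the error persists.* Since $q(w_-)>\alpha$, (13) provides constants $c_3,c_4>0$ with the following property. Each period contains an interval $I$ of length $c_3/\omega$, centered at a maximum of $a$, on which $-N\ge\beta+c_4\omega$. Integrate (8) over such an interval after $t_0$. Using $|\varsigma|\le1$ and $\nu=O(\omega)$ gives

$$c_3c_4\le C\omega+C\int_I|e_2|\,dt .$$

Thus $e_2\not\to0$ and $\int^\infty|e_2|\,dt=\infty$. If $e_1$ tended to zero, boundedness of $\ddot e_1$ would force $e_2\to0$. Therefore $e_1\not\to0$.

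The divergent integral and (14) force $w$ to reach $\bar w$. Inequality (14) then excludes a downward crossing of $[w_1,\bar w]$. The two residual bounds follow from (13) for small $d$. ∎

In this example, the law raises the weights in order to increase the slope of the network. The omitted term $s_j(D_v\rho_j)a$ records that the neurons then saturate and the slope falls.

For instance, take $\alpha=0.01$ and $\epsilon=0.001$. The initial network removes more than 98.9% of the residual, and Proposition 1 guarantees tracking with $\kappa=0.011\kappa_0$. With $\kappa=0.01\kappa_0$, tracking fails, and the adapted network eventually removes less than 0.1%.

## VI. Conclusions

This paper examined the all-layer RISE update law for exactly representable friction, without disturbances, under high feedback gain and slow periodic references. A signum gain above the initial residual suffices for tracking, and this requirement is sharp in the worst case. With at least three neurons per hidden layer, almost every exact model is repelling along a suitable reference when the signum gain is small. Restoring the omitted derivative gives local convergence on that reference. Global convergence of the corrected law, its behavior under arm-induced disturbances, and its performance in flight are not addressed here.
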